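# When exact tests need a SAT solver: a statistical–computational dichotomy for contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a SAT oracle, the exact conditional test of any log-linear model can be simulated in polynomial time. We determine the hierarchical models in which the oracle buys statistical power. Fix a model, allow structural zeros, and specify which variables may have many levels. If an explicit combinatorial condition holds, a polynomial-time test matches the level and power of the exact test to any prescribed accuracy, against every alternative. If it fails, then under the learning with errors assumption there are alternatives against which Pearson's exact test has power tending to one, while every valid polynomial-time test, conditional or not, has trivial power. In these models, fiber sampling and the approximation of $p$-values are hard even for data drawn from the null hypothesis. A second classification covers complete tables. Under the same assumption, every efficient conditionally valid test in logistic regression with uniformly random binary covariates is powerless against an effect of constant size.

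*Keywords:* exact tests; hierarchical models; structural zeros; average-case complexity; learning with errors.

## 1. Introduction

An exact conditional test compares an observed contingency table with the other tables that share its margins, which form its *fiber*. Diaconis and Sturmfels [11] sample fibers by random walks along a Markov basis. Such bases can be out of reach, and substitutes include lattice bases [13] and moves computed on the fly [12]. Scharpfenecker and Windisch [22] recently proposed SAT samplers, with encouraging experiments on sparse tables and tables with structural zeros. A SAT solver may take exponential time, so one would like to know when a cheaper method could do the same job.

The known obstructions are worst-case results. Deciding whether a three-way table with given line sums exists is NP-complete [16], and such tables encode all integer programs [10]. For a fixed hierarchical model with unrestricted levels, existence is polynomial if the model is decomposable and NP-complete otherwise [3]. Two-way tables are hard to count exactly [19], but can be sampled uniformly and counted approximately [20]. These results leave the statistical question open for two reasons. Data are random samples, not adversarial tables. Moreover, a statistician may replace the exact test by any other valid test of similar power.

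We therefore ask: *for which models can the power of the exact test be attained in polynomial time?* We answer this for all hierarchical models and all choices of the variables that may have many levels, with and without structural zeros. The models split into *tame* and *wild* ones. In a tame model, a polynomial-time test is essentially as good as the exact test. In a wild model, the exact test detects alternatives that no valid polynomial-time test detects, provided that learning with errors (LWE) is hard. This includes every valid test built from asymptotic approximations, bootstraps or Markov chains. Some hardness assumption is unavoidable, since no gap exists if P = NP.

The gap has a simple mechanism. We build tables whose real kernel has large dimension, but whose fibers are segments of one hidden lattice line. Conditioning on the margins turns Pearson's test into a test with one degree of freedom, aimed along that line. An efficient test cannot find the line and must spread its power over all directions.

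Closest to our work are the universality theorem of De Loera and Onn [10] and the dichotomy of Atserias and Kolaitis [3]. Our encoding extends the idea of [10] to all wild models, and our dynamic program extends one in [9]. Computational gaps in testing were established by reduction in [5], and lattice problems were used for statistical hardness in [8]. To our knowledge, neither such a gap nor hardness on null data was known for exact conditional tests.

Section 2 fixes the setting, and Section 3 defines tame models and encodes linear systems in wild ones. Section 4 states the dichotomy. Section 5 treats the benchmarks of [22] and logistic regression, and Section 6 discusses the scope. The longer proofs are in the appendices.

## 2. Hierarchical models and exact tests

Let $\Delta$ be a simplicial complex whose vertices are the variables, and let $f$ be its number of facets. Each variable is declared *small* or *large*. Small variables have at most $r$ levels, and large variables have any number. The complex, this declaration and $r$ are fixed.

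An *instance* specifies the levels, which give $d$ cells, and a set $\Omega$ of allowed cells. We consider two settings: *with structural zeros*, where $\Omega$ is arbitrary, and *complete tables*, where $\Omega$ contains all cells. We assume $r\ge3$, and for complete tables also $r\ge3\cdot2^{f-3}$. These bounds are needed only for the negative results.

Let $A$ map a table on $\Omega$ to its margins on the facets. The null hypothesis $\mathcal P_A$ consists of the positive distributions $\pi$ on $\Omega$ with $\log\pi\in\operatorname{rowspan}(A)$. Let $u$ be the table of $n$ independent observations. Under the null, its law given $b=Au$ is
$$\rho_b(v)\propto\frac1{v!},\qquad v!=\prod_c v_c!,\qquad v\in\mathcal F_{A,b}=\{v\in\mathbb N^\Omega:Av=b\}.$$
For a statistic $X$, the exact $p$-value is $p(u)=\rho_b\{v:X(v)\ge X(u)\}$. The *classical statistics* are Pearson's, the likelihood ratio and Fisher's:
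$$\sum_c\frac{(u_c-\hat u_c)^2}{\hat u_c},\qquad 2\sum_cu_c\log\frac{u_c}{\hat u_c},\qquad 2\log u!.$$
Here $\hat u$ is the maximum likelihood fit, and cells with $\hat u_c=0$ are omitted.

A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ for every instance, every $n$ and every $\pi\in\mathcal P_A$. It has *conditional level* $\alpha$ if it does so under every $\rho_b$. Algorithms may be randomized, and polynomial time means polynomial in $d$ and $n$.

A SAT oracle always suffices to sample $\rho_b$. Encode the list of $n$ observations, subject to the margins, as a Boolean circuit. A table $v$ arises from $n!/v!$ lists, so a uniform solution has table law $\rho_b$. Uniform solutions can be generated in polynomial time with an NP oracle [4].

Our negative results use the following standard assumption.

**Assumption (LWE).** Let $M$ and $q\ge k^4$ be polynomially bounded in $k$, with $q$ a power of two. Let $B\in\mathbb Z_q^{M\times k}$ be uniform, and let $s\in\mathbb Z^k$ and $e\in\mathbb Z^M$ have independent discrete Gaussian entries of width $k$. Then polynomial-size circuits distinguish $(B,Bs+e\bmod q)$ from a uniform pair with advantage $o(1)$.

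This follows from the worst-case hardness, for circuits, of approximating the length of a shortest lattice vector within polynomial factors [21, 7, 2]. The entries of $s$ and $e$ exceed $k^2$ in absolute value with negligible probability, and we ignore this event.

## 3. Linear systems as fibers

For a large variable $x$, let $\sigma_x$ be the set of facets containing $x$. Two large variables *cross* if their sets intersect and neither contains the other.

The *interaction graph* joins variables that share a facet. A model is *irreducible* if no face, including the empty one, leaves this graph disconnected when removed. An *induced submodel* is the restriction of $\Delta$ to a subset of the variables.

**Definition 3.1.**

- With structural zeros, a model is *tame* if, among the distinct sets $\sigma_x$, at most one pair is incomparable and any such pair consists of two singletons.
- For complete tables, a model is *tame* if no irreducible induced submodel has two large variables that cross in that submodel.

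A model that is not tame is *wild*.

Call a set $\Omega$ of cells *closed* if it contains every cell whose projection to each facet lies in the projection of $\Omega$. For tables supported on a closed set, the zero margins force all other cells to vanish. Their fibers and fits are therefore the same as if those cells were structural zeros.

By a *system* we mean a list of homogeneous equations, each a signed sum of unknowns with repetitions allowed, in which unknown $j$ occurs $L_j\ge2$ times in total.

**Proposition 3.2.** *For every wild model there is a vector $\kappa$ of nonzero integers with the following property. From a system one can construct, in polynomial time, levels and a set $\Omega$ of cells partitioned into blocks, with $L_j$ positive and $L_j$ negative blocks for each unknown $j$.*

*For an integer assignment $\zeta$, let $\Phi(\zeta)$ be the table equal to $\zeta_j\kappa$ on the positive blocks of $j$ and to $-\zeta_j\kappa$ on its negative blocks. The integer tables on $\Omega$ with zero margins are exactly the $\Phi(\zeta)$ for which $\zeta$ solves the system. In the setting of complete tables, $\Omega$ is closed.*

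*Proof.* See Appendix A. ∎

## 4. Deciding when a solver is needed

### 4.1. Tame models

Let $X$ be any statistic whose values on a fiber can be compared in polynomial time. This includes the classical statistics, with the fit in Pearson's statistic computed from $b$ to finite precision.

**Theorem 4.1.** *For a tame model, the following algorithms exist and run in time polynomial in $d$, $n$ and $1/\varepsilon$.*

*(a) A sampler that may decline to answer. For every table, its output law is within total variation distance $\varepsilon$ of a mixture of $\rho_b$ and "decline". Under every null distribution, it declines with probability at most $\varepsilon$.*

*(b) A test of level $\alpha+\varepsilon$ that rejects every table having $p(u)\le\alpha$ with probability at least $1-\varepsilon$.*

*Proof.* See Appendix C. ∎

Thus the test loses at most $\varepsilon$ in power against any alternative. Neither algorithm knows the null parameter, which may be arbitrarily extreme.

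### 4.2. Wild models

**Theorem 4.2.** *Consider a wild model and assume LWE. For $k\to\infty$, one can generate in polynomial time a random instance, a null distribution $\pi_0$ and an alternative $\pi_1$ such that the following hold at a sample size polynomial in $k$.*

*(a) Under $\pi_1$, the exact $p$-value of each classical statistic tends to zero in probability.*

*(b) Under $\pi_1$, every polynomial-time test of level $\alpha$ rejects with probability at most $\alpha+o(1)$.*

*(c) Under $\pi_0$, we have $\rho_b(u)\to0$ in probability. Yet any polynomial-time algorithm, given $u$, finds another table in its fiber with probability $o(1)$.*

*All probabilities include the choice of the instance. Furthermore:*

*(d) For each classical statistic, no polynomial-time algorithm approximates $p(u)$ within $1/4$, with probability $9/10$, under every null distribution.*

*Proof.* See Appendix B. ∎

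Part (b) assumes only unconditional validity. Part (c) shows that every efficiently implementable fiber walk stays at the observed table, whatever moves it uses.

## 5. Benchmark models

### 5.1. Independence and no-three-way interaction

Table 1 evaluates Definition 3.1 on standard families. Of the benchmarks in [22], the independence and two-way quasi-independence models are tame. The no-three-way interaction model is wild as soon as two of its variables are large.

| Facets ($x_i$ large, $y_i$ small) | Complete tables | Structural zeros |
|---|---|---|
| $[x_1][x_2]$ | tame | tame |
| $[x_1][x_2][y_1]$ | tame | tame |
| $[x_1][x_2][x_3]$ | tame | wild |
| $[y_1x_1][x_1x_2][x_2y_2]$ | tame | wild |
| $[x_1y_1][x_1y_2][y_1y_2]$ | tame | tame |
| $[x_1x_2][x_1y_1][x_2y_1]$ | wild | wild |
| $[x_1y_1][y_1x_2][x_2y_2][y_2x_1]$ | tame | wild |

*Table 1. Under LWE, the power of the exact test is attainable in polynomial time precisely in the tame cases.*

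### 5.2. Logistic regression on random covariates

The instances of Theorem 4.2 are designed. If the number of variables may grow, hardness already appears for uniformly random covariates in a sparse table without structural zeros.

Take binary covariates $x_0,\dots,x_{k^2}$ and a binary response $y$. The facets $\{x_0,\dots,x_{k^2}\}$ and $\{x_j,y\}$ for $j\ge1$ express that $x_0$ has no effect in a logistic regression. Tables are now given as lists of observations, and running time is measured in $k$ and $n$. Let $k^3\le n\le k^C$ for any constant $C$. Under the alternative, the covariates are fair coins and $y=x_0$ with probability $3/4$, independently of all covariates.

**Theorem 5.1.** *Under this alternative, the exact $p$-value of the statistic $\#\{i:y_i=x_{0,i}\}$ tends to zero in probability. Assuming LWE, every polynomial-time test of conditional level $\alpha$ has power at most $\alpha+o(1)$.*

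This covers the Besag–Clifford tests [6] built from any efficient chain reversible for $\rho_b$. By completeness of the margins, it also covers every efficient similar test. The proof uses Regev's encryption [21] to make the margins determine the tested statistic, in the spirit of somewhere statistically binding hashing [14].

*Proof.* Let $U$ be the $n\times k^2$ matrix of nuisance covariates. Given all covariates, $\rho_b$ is the image of the uniform law on the class
$$\mathcal Y=\{y'\in\{0,1\}^n:U^\top y'=U^\top y,\ \mathbf 1^\top y'=\mathbf 1^\top y\}.$$
There are at most $(n+1)^{k^2+1}$ classes, and $y$ is uniform and independent of $U$. Hence $|\mathcal Y|\ge2^n(n+1)^{-k^2-2}$ with probability $1-o(1)$.

With probability $1-o(1)$, the vector $y$ agrees with $x_0$ in at least $2n/3$ places. By Hoeffding's inequality, at most $2^ne^{-n/18}$ vectors do so. On these two events,
$$p(u)\le e^{-n/18}(n+1)^{k^2+2}\to0.$$

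For the second claim, put $D=2nk^2$ and let $q$ be the least power of two with $q\ge8n^2k^2$. Take a challenge $(B,h)$ with $n$ rows, and draw $(x_0,y)$ from the alternative. Let row $i$ of $U$ consist of the binary digits of row $i$ of $B$ and of $h_i+Dx_{0,i}\bmod q$, padded with fair coins. If $h$ is uniform, the data have exactly the law of the alternative.

Suppose instead that $h=Bs+e$, and let $z=y'-y$ with $y'\in\mathcal Y$. Then $z^\top B\equiv0$ and $z^\top(h+Dx_0)\equiv0$, so
$$z^\top e+D\,z^\top x_0\equiv0\pmod q.$$
The left side has absolute value less than $q$, and $|z^\top e|<D$. Therefore $z^\top x_0=0$, and the number of agreements with $x_0$ is constant on $\mathcal Y$.

Given all covariates, the likelihood of $y$ depends only on this number. So the conditional law of the table is $\rho_b$, and the test rejects with probability at most $\alpha$. By LWE, its rejection probabilities in the two cases differ by $o(1)$. ∎

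## 6. Chances, risks and limitations

Our results support the use of solvers in wild models, where they can supply power that no efficient procedure has. In tame models a solver may be faster in practice, but it is not necessary.

The negative results are asymptotic and conditional on LWE. In Theorem 4.2, the mass lies on a designed set of cells with large counts, so the theorem says nothing about a nearly uniform three-way table. Theorem 5.1 concerns natural sparse data, but only conditionally valid tests.

We have not optimized any exponent, and we do not classify the case $r=2$. The sampler in Theorem 4.1 may decline. Removing this option would in particular sample bipartite perfect matchings with a prescribed number of red edges, for which we know no polynomial-time algorithm.

## Appendix A. Encoding systems in wild models

For a set of triples $T\subseteq I_0\times I_1\times I_2$, with the $I_a$ disjoint, put
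$$\Lambda_T=\Big\{z\in\mathbb Z^T:\sum_{t\ni i}z_t=0\text{ for every vertex }i\Big\}.$$
The first lemma adapts the usual variable gadget for three-dimensional matching.

**Lemma A.1.** *From a system one can construct $T$, with $L_j$ positive and $L_j$ negative triples for each unknown $j$, such that $\Lambda_T$ consists of the vectors with values $\pm\zeta_j$ on these triples, where $\zeta$ is an integer solution.*

*Proof.* For each $j$, take a cycle of length $2L_j$ on new vertices alternating between $I_1$ and $I_2$. Sign its edges alternately. Each edge will become one triple, so the conditions at the vertices of the cycle force values $\pm\zeta_j$.

For each equation $E$, put two vertices $E^+,E^-$ in $I_0$. For each occurrence of $j$ in $E$, attach $E^+$ to an unused edge of that cycle with the sign of the occurrence, and $E^-$ to one with the opposite sign. The conditions at $E^+$ and $E^-$ are the equation and its negative. ∎

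Fix two large variables $x,x'$. A *pattern* is an integer table on the remaining variables. Let $\mu(w)$, $\ell(w)$ and $\ell'(w)$ list the margins of a pattern $w$ on the sets $F\setminus\{x,x'\}$, where the facet $F$ contains, respectively, both variables, only $x$, and only $x'$.

**Lemma A.2.** *Suppose that patterns $w_1,\dots,w_s$, with $s\ge3$, satisfy the following.*

1. *The patterns supported in $\operatorname{supp}w_a$ with $\mu=0$ are exactly the integer multiples of $w_a$.*
2. *Each $\ell'(w_a)$ is nonzero.*
3. *The integer relations among the $\ell(w_a)$ are exactly the integer multiples of one vector $(c_a)$ without zero entries.*

*Let $\kappa$ list the nonzero entries of $c_1w_1,\dots,c_sw_s$. Then for every $T$ there is a set $\Omega$, with one block per triple, on which the integer tables with zero margins are exactly the $(z_t\kappa)_{t\in T}$ with $z\in\Lambda_T$.*

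*Proof.* Choose a surjection $\phi:\{1,\dots,s\}\to\{0,1,2\}$. The levels of $x$ are the triples, and those of $x'$ are the pairs $(a,i)$ with $i\in I_{\phi(a)}$. Put
$$\Omega=\{(t,(a,t_{\phi(a)}),g):t\in T,\ 1\le a\le s,\ g\in\operatorname{supp}w_a\}.$$
By (1), the margins involving both variables vanish exactly when each slice $(t,a)$ equals $z_{t,a}w_a$ for an integer $z_{t,a}$. By (3), those involving only $x$ then vanish exactly when $z_{t,a}=c_az_t$ for integers $z_t$. By (2), those involving only $x'$ then vanish exactly when $z\in\Lambda_T$. In that case $\sum_tz_t=0$, so the remaining margins vanish too. ∎

A *box* on a set $G$ of variables uses two levels of each variable in $G$ and one level of every other variable, and has alternating entries $\pm1$. On its support, the tables whose margins on all proper subsets of $G$ vanish are exactly its multiples.

**Lemma A.3.** *If $x$ and $x'$ cross, patterns as in Lemma A.2 exist with at most three levels per variable.*

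*Proof.* Let $\mathcal H=\sigma_x\cap\sigma_{x'}$, and let $V'$ be the set of variables missing from some member of $\mathcal H$. Give these variables the level set $\mathbb Z_3$, and give the other pattern variables one level. Call a subset of $V'$ *hidden* if it lies in no member of $\mathcal H$. A box on a minimal hidden set is a circuit of $\mu$, that is, a kernel vector of minimal support.

If $v\in V'$ is missing from $H\in\mathcal H$, then $(H\cap V')\cup\{v\}$ is hidden, because $H$ is a facet. So $v$ lies in a minimal hidden set. Any two cells differing in one coordinate therefore lie in a common circuit, and the column matroid of $\mu$ is connected. Similarly, $F\cap V'$ is hidden for every facet $F\notin\mathcal H$. A box on a minimal hidden subset of $F$ has a nonzero $F$-margin, so neither $\ell$ nor $\ell'$ vanishes on $\ker\mu$.

We claim that both are nonzero on a single circuit. This follows from Tutte's path theorem [23], but here is a direct proof. The fundamental circuits of any column basis span $\ker\mu$. By connectivity, any two of them are linked by a path of fundamental circuits in which consecutive supports meet. Choose a basis and a path $C_0,\dots,C_m$ with $\ell(C_0)\ne0$ and $\ell'(C_m)\ne0$, minimizing $m$.

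Suppose $m\ge1$. By minimality, $\ell(C_1)=0$, $\ell'(C_0)=0$, and $C_0$ is disjoint from $C_2,\dots,C_m$. Exchange a common element of $C_0$ and $C_1$ with the nonbasic element of $C_0$. This replaces $C_1$ by $C_1-\gamma C_0$ with $\gamma\ne0$ and leaves $C_2,\dots,C_m$ unchanged. These circuits form a shorter admissible path, a contradiction.

Let $w$ be the resulting circuit, scaled to a primitive integer vector. Its translates $gw$, for $g\in\mathbb Z_3^{V'}$, satisfy (1) and (2). They sum to zero because the entries of $w$ do. Hence the distinct vectors among the nonzero vectors $\ell(gw)$ are linearly dependent.

No two of these vectors are parallel. Indeed, translation commutes with $\ell$, so $\ell(gw)=\gamma\ell(w)$ gives $\gamma^3=1$ and thus $\gamma=1$. A minimal dependent subfamily therefore has at least three members and satisfies (3). ∎

*Proof of Proposition 3.2.* By Lemma A.1, it suffices to realize $\Lambda_T$ as in the conclusion of Lemma A.2.

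**With structural zeros.** A wild model falls into one of three cases.

- *Two large variables cross.* Apply Lemma A.3.
- *Some $\sigma_x,\sigma_{x'}$ are disjoint, and $\sigma_x$ contains distinct facets $F,F'$.* Choose a minimal $G\subseteq(F\cup F')\setminus\{x\}$ lying in no member of $\sigma_x$. Then $|G|\ge2$, and the unit patterns at the cells of a box on $G$ satisfy Lemma A.2.
- *Three of the sets $\sigma_x$ are distinct singletons.* Give the three variables the levels $I_0,I_1,I_2$, give all others one level, and take $\Omega=T$.

**Complete tables.** Give one level to each variable outside the offending submodel. We may then assume that $\Delta$ is irreducible and that $x,x'$ cross. Choose $F\in\sigma_x\setminus\sigma_{x'}$ and $F'\in\sigma_{x'}\setminus\sigma_x$.

For each $H\in\mathcal H=\sigma_x\cap\sigma_{x'}$, irreducibility gives a path from $F$ to $F'$ in the interaction graph that avoids $H$. Choose a minimal subfamily $P_1,\dots,P_m$ of these paths such that no member of $\mathcal H$ meets them all. Then $1\le m\le f-2$.

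Represent $g\in\mathbb Z_3\times\{0,1\}^{m-1}$ by the pattern cell in which variable $v$ has level $(g_j)_{j:v\in P_j}$. This uses at most $3\cdot2^{f-3}$ levels per variable. Define
$$w_a=(e_a-e_{a+1})\otimes(e_0-e_1)^{\otimes(m-1)},\qquad a\in\mathbb Z_3.$$
No member of $\mathcal H$ sees all coordinates of $g$, while by minimality each proper subset of the coordinates is seen by some member. This gives (1). Both $F$ and $F'$ see all coordinates, which gives (2), and (3) with $c=(1,1,1)$.

To see that $\Omega$ is closed, take a cell whose facet projections all occur in $\Omega$. Consecutive variables on $P_j$ agree on $g_j$, so the cell has the form $(t,(a,i),g)$. A facet in $\mathcal H$ forces $i=t_{\phi(a)}$, and $F'$ forces $g\in\operatorname{supp}w_a$. ∎

## Appendix B. The gap in wild models

Put $n=k^{40}$, and let $q=2^m$ be the least power of two with $q\ge n^8$. Unmarked norms are Euclidean.

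**The cells.** We encode a random modular lattice [1] with one extra column, as in Kannan's embedding [18]. Given $B\in\mathbb Z_q^{k\times k}$ and $h\in\mathbb Z_q^k$, expand
$$(B\mid I\mid-h)\bmod q=\sum_{l<m}2^lG_l$$
with $0/1$ matrices $G_l$. In the unknowns $z\in\mathbb Z^{2k}$, $t\in\mathbb Z$ and $y^l\in\mathbb Z^k$, consider the equations
$$G_l(z,t)+y^{l-1}-2y^l=0\quad(0\le l<m),\qquad y^{-1}=0.$$
They say that $2^{l+1}y^l=\sum_{j\le l}2^jG_j(z,t)$. So $(z,t)$ extends to an integer solution exactly when $(B\mid I)z\equiv th\pmod q$. The extension is unique and satisfies $\|y^l\|_\infty\le\|(z,t)\|_1$.

Write each equation twice and add $t-t=0$. Then add equations $z_j-z_j=0$ until every $z_j$ occurs exactly $2k^4$ times. The other unknowns occur $O(km)$ times in total. Proposition 3.2 gives a set $\Omega$ of size $N=\Theta(k^5)$. Put $\lambda=n/N$, so that $N^3/\sqrt\lambda\to0$.

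Let $\pi_0$ be uniform on $\Omega$. For complete tables, instead give each cell the weight $(dn^2)^{-j}$, where $j$ counts the facets on which its projection does not occur in $\Omega$. This is a positive null distribution. Since $\Omega$ is closed, an $n$-sample from it is within total variation distance $1/n$ of a uniform sample on $\Omega$. We may therefore argue with the uniform distribution in both settings.

**The alternative.** Take a challenge $(B,h_0)$ and a uniform $\xi\in\{\pm1\}^{2k}$. Build $\Omega$ from $B$ and
$$h=h_0+k^3(B\mid I)\xi.$$
Let $v$ be the image under $\Phi$ of the assignment $z=\xi$, $t=0$, $y=0$. Its entries are bounded and sum to zero, and $\|v\|^2=\Theta(k^5)$. Put
$$\pi_1=\frac{\mathbf 1+\gamma v}{N},\qquad\beta^2=\lambda\gamma^2\|v\|^2,$$
with a rational $\gamma>0$, not depending on $\xi$, chosen so that $\beta^2=\Theta(k^{1/4})$. Then $\gamma\to0$, so $\pi_1$ is a distribution.

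The instance in Theorem 4.2 is the *planted case*, where $h_0=(B\mid I)z_0$ with $z_0=(s,e)$ as in LWE. In the *uniform case*, $h_0$ is uniform. The construction is the same in both cases and does not use $z_0$.

In the planted case, $z^*=z_0+k^3\xi$ and $t=1$ extend to a solution. Let $w$ be its image under $\Phi$. The entries of $z_0$ are at most $k^2$ in absolute value, and those of the $y^l$ are $O(k^4)$. Thus $\|w-k^3v\|^2=O(k^9m)$, whereas $\|k^3v\|^2=\Theta(k^{11})$. It follows that
$$\frac{\langle w,v\rangle}{\|w\|\|v\|}\to1,\qquad\frac{\|w\|}{\sqrt\lambda}\to0.\tag{B.1}$$

**Lemma B.1.** *With probability $1-o(1)$, the following holds for all tables on $\Omega$ with total $n$. In the uniform case, every fiber is a singleton. In the planted case, tables in a common fiber differ by an integer multiple of $w$.*

*Proof.* Let $B'\in\mathbb Z_q^{k\times k'}$ be uniform, with $k'\le k+1$. Consider a nonzero integer vector $(s',e')$ with entries of absolute value at most $n^2$. If $s'=0$, then $B's'+e'\not\equiv0$. Otherwise the coordinates of $B's'$ are independent and uniform on a subgroup of order at least $q/n^2\ge n^6$. So the probability that any such vector solves $B's'+e'\equiv0$ is at most
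$$(3n^2)^{2k+1}n^{-6k}=o(1).$$

A difference of two tables in a fiber comes from a solution $(z,t)$ with entries at most $n$ in absolute value. In the uniform case, take $B'=(B\mid-h)$ to get $(z,t)=0$. In the planted case, take $B'=B$. The vector $z-tz^*$ lies in the kernel of $(B\mid I)$ modulo $q$ and has entries at most $n^2$, so it is zero. ∎

In the planted case, assume this event and define
$$Y(u)=\frac{\langle w,u\rangle}{\|w\|\sqrt\lambda}.$$

**Lemma B.2.** *Suppose that $\|u-\lambda\mathbf 1\|\le N\sqrt\lambda$ and $|Y(u)|\le2\beta$. For every $u'$ in the fiber of $u$ with $|Y(u')|\le2\beta$, each classical statistic satisfies*
$$X(u')-X(u)=Y(u')^2-Y(u)^2+o(1).$$
*Moreover, the law of $Y$ under $\rho_b$ tends to the standard normal law. Both statements hold uniformly.*

*Proof.* Write $u=\lambda\mathbf 1+\sqrt\lambda\,a$. Let $u'=\lambda\mathbf 1+\sqrt\lambda\,a'$ be any point of $u+\mathbb Zw$ with $|Y(u')|\le2\beta$. Since $\langle w,\mathbf 1\rangle=0$,
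$$\|a'\|^2=\|a\|^2+Y(u')^2-Y(u)^2\le2N^2.$$
In particular $u'$ is positive, so it lies in the fiber. As $\sum_ca'_c=0$, Taylor's formula gives
$$D(u'):=2\sum_cu'_c\log(u'_c/\lambda)=\|a'\|^2+O(N^3/\sqrt\lambda).$$

By Stirling's formula, Fisher's statistic equals $D(u')$ plus a constant plus $o(1)$. The likelihood ratio statistic equals $D(u')-D(\hat u)$, since $\log\hat u$ lies in the row span of $A$ and $A\hat u=Au'$.

The latter statistic is nonnegative, so
$$2\sum_c\big(\sqrt{\hat u_c}-\sqrt\lambda\big)^2\le D(\hat u)\le D(u)=O(N^2).$$
Hence $\|\hat u-\lambda\mathbf 1\|=O(N\sqrt\lambda)$. A Taylor expansion about $\hat u$ now shows that Pearson's statistic differs from the likelihood ratio by $O(N^3/\sqrt\lambda)$. This proves the first claim.

For Fisher's statistic, that claim says $\rho_b(u')\propto e^{-Y(u')^2/2+o(1)}$ on $|Y|\le2\beta$. By (B.1), the values of $Y$ form a progression whose step tends to zero. The weights $1/(u+jw)!$ are log-concave in $j$, so the mass outside this range tends to zero as $\beta\to\infty$. The normal limit follows. ∎

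*Proof of Theorem 4.2.* Under both $\pi_0$ and $\pi_1$, we have $\mathbb E\|u-\lambda\mathbf 1\|^2\le\lambda(N+\beta^2)$ and $\operatorname{Var}Y(u)\le2$. The mean of $Y(u)$ is zero under $\pi_0$. By (B.1), it is $(1+o(1))\beta$ under $\pi_1$. So Lemma B.2 applies with probability $1-o(1)$.

**(a)** Under $\pi_1$, we have $Y(u)\ge\beta/2$ with probability $1-o(1)$. All tables in the fiber with $|Y|\le\beta/4$ then have a smaller statistic than $u$. Hence $p(u)\le\rho_b(|Y|>\beta/4)\to0$.

**(b)** The cells and a sample from $\pi_1$ are computed efficiently from the challenge. By LWE, passing to the uniform case changes the rejection probability by $o(1)$.

In the uniform case, $\xi$ is independent of $(B,h)$ and hence of $\Omega$. Fix $(B,h)$, and let $L$ be the likelihood ratio of the sample from $\pi_1$, averaged over $\xi$, with respect to a sample from $\pi_0$. We use the second moment method [15]. For an independent copy $\xi'$ with associated vector $v'$, we have $\langle v,v'\rangle=\|v\|^2\langle\xi,\xi'\rangle/(2k)$, because all $z_j$ occur equally often. Therefore
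$$\mathbb E_{\pi_0}L^2=\mathbb E\Big(1+\frac{\gamma^2\langle v,v'\rangle}{N}\Big)^n\le\mathbb E\exp\Big(\frac{\beta^2\langle\xi,\xi'\rangle}{2k}\Big)\le\exp\Big(\frac{\beta^4}{4k}\Big)\to1.$$
The data are thus within total variation distance $o(1)$ of null data, on which the test rejects with probability at most $\alpha$.

**(c)** The normal limit in Lemma B.2 gives $\rho_b(u)\to0$. In the uniform case there is no second table, with probability $1-o(1)$. Membership in a fiber is easy to check, so finding a second table in the planted case with nonvanishing probability contradicts LWE.

**(d)** In the planted case under $\pi_0$, Lemma B.2 shows that $Y(u)$ is asymptotically standard normal and that $p(u)$ is its two-sided normal tail, up to $o(1)$. So $p(u)<1/2$ with probability $1/2+o(1)$. In the uniform case, $p(u)=1$ with probability $1-o(1)$.

An algorithm as in (d) would return a value below $3/4$ with probability at least $2/5-o(1)$ in the first case and at most $1/10+o(1)$ in the second. This contradicts LWE. ∎

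For the same $\pi_1$, the proofs of (a) and (b) apply to every sample size between $n$ and $k^{1/5}n$. The gap in sample size is therefore polynomial.

## Appendix C. Sampling in tame models

The *profile* of a table is its joint margin on the small variables. It lies in $\mathbb N^K$ for a bounded $K$, so at most $R=(n+1)^K$ profiles occur.

**A dynamic program.** A *stage* is a pair $(D,W)$ of disjoint sets of large variables such that each facet meeting $W$ contains $D$ and has no large variable outside $D\cup W$.

For a joint level $a$ of $D$, consider the tables $v$ on $W$ and the small variables that have profile $\tau$ and agree with slice $a$ of $u$ on all facets meeting $W$. Let $Z_a^W(\tau)$ be the sum of $1/v!$ over these tables. With structural zeros, $D\cup W$ will always contain all large variables, and $v$ must vanish on forbidden cells. For $W=\emptyset$ the value is $1/\tau!$ or zero. There are two recursions.

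- **(R1)** Suppose that $x\in W$ lies in all facets meeting $W$. Then $Z_a^W$ is the convolution, over the levels $i$ of $x$, of the functions $Z_{a,i}^{W\setminus\{x\}}$. Each factor is restricted to the profiles that give the correct margins on the facets with $F\cap W=\{x\}$.
- **(R2)** For complete tables, suppose that $W=W_1\sqcup W_2$ and that no facet meets both parts. Then $Z_a^W(\tau)=\tau!\,Z_a^{W_1}(\tau)Z_a^{W_2}(\tau)$.

Rule (R2) follows by applying, at each joint level of the small variables, the identity
$$\sum_v\frac1{v!}=\frac{j!}{v_1!\,v_2!}.\tag{C.1}$$
Here $v$ runs over the two-way tables with total $j$ and margins $v_1,v_2$.

We start with $D=\emptyset$ and $W$ equal to all large variables, and keep the profiles that satisfy the facets without large variables. Each rule takes polynomial time, since $|\tau|!\,Z_a^W(\tau)$ is an integer of size at most $d^n$. Tracing the recursion backwards samples a table. For (R2), this means pairing the observations of the two parts uniformly at random within each joint level of the small variables.

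**Lemma C.1.** *For a tame model of complete tables, $\rho_b$ can be sampled in polynomial time on every fiber. The same holds with structural zeros if the sets $\sigma_x$ form a chain.*

*Proof.* For a chain, (R1) always applies.

For complete tables, use induction on the number of variables. Suppose that a face $H$ disconnects the interaction graph. The model is then the union of two smaller induced submodels meeting in $H$, and both are tame. By (C.1), we may sample them independently and pair their observations at random within each level of $H$.

If the model is irreducible, any two sets $\sigma_x$ are nested or disjoint. Choose $x\in W$ with $\sigma_x$ maximal, and put $W_1=\{x'\in W:\sigma_{x'}\subseteq\sigma_x\}$. Apply (R1) if $W_1=W$, and (R2) otherwise. ∎

**Two singletons.** It remains to treat structural zeros with one incomparable pair $\{F_1\},\{F_2\}$. All other sets $\sigma_x$ contain both facets and form a chain. Apply (R1) until $W$ consists of the large variables lying only in $F_1$ or only in $F_2$.

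This leaves at most $d$ slices $a$, with weights $Z_a(\tau)$. The margins $b'$ on the facets other than $F_1,F_2$ depend only on the profiles $(\tau_a)$. For any nonnegative rational substitutes for the $Z_a$, the dynamic program evaluates, and samples from, the sum
$$Z(b')=\sum_{(\tau_a)\text{ with margins }b'}\ \prod_aZ_a(\tau_a).\tag{C.2}$$

For $\theta\in\mathbb R^K$, put
$$Q_a(\theta)=\sum_\tau Z_a(\tau)e^{\langle\theta,\tau\rangle},\qquad P_{a,\theta}(\tau)=\frac{Z_a(\tau)e^{\langle\theta,\tau\rangle}}{Q_a(\theta)}.$$
Up to the factorials of its two margins, $Q_a(\theta)$ is a permanent. The matrix has one row per unit of the $F_1$-margin and one column per unit of the $F_2$-margin. An entry is the total weight of the allowed cells with the corresponding two projections, where a cell with small-variable level $g$ has weight $e^{\theta_g}$.

By [17], the permanent of a nonnegative rational matrix can be approximated, and its weighted perfect matchings sampled, to any inverse polynomial accuracy in polynomial time. Choosing a cell for each matched pair, in proportion to its weight, then samples the tilted slice.

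We cannot estimate every $Z_a(\tau)$ in this way. We will estimate the coefficients that are visible under some tilt and bound all others from above.

**Lemma C.2.** *Let $\Theta$ be the set of vectors whose entries are integer multiples of $\log(1+1/n)$ of absolute value at most $K!\,n^K\log(dn)$. For all $\theta^*\in\mathbb R^K$ and all profiles $\tau$,*
$$\min_{\theta\in\Theta}Q_a(\theta)e^{-\langle\theta,\tau\rangle}\le e^2R\,\max\Big\{Q_a(\theta^*)e^{-\langle\theta^*,\tau\rangle},\frac1{n!}\Big\}.$$

*Proof.* Call the maximum $M$. If $M\ge Q_a(0)$, take $\theta=0$. Otherwise $M$ and all nonzero $Z_a(\tau')$ lie in $[1/n!,d^n]$. The inequalities
$$\langle\theta,\tau'-\tau\rangle\le\log\frac{M}{Z_a(\tau')}\qquad(Z_a(\tau')>0)$$
hold at $\theta^*$. Their coefficients are integers of absolute value at most $n$, and their right sides are at most $n\log(dn)$ in absolute value. Cramer's rule on a minimal face gives a solution with $\|\theta\|_\infty\le K!\,n^K\log(dn)$.

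Rounding toward zero into $\Theta$ changes each left side by at most $2$. Exponentiate and sum over $\tau'$. ∎

*Proof of Theorem 4.1.* **(a)** By Lemma C.1, only the case of two singletons remains. Assume $\varepsilon\le1$, and put
$$\eta=\frac{\varepsilon}{100d},\qquad\delta=\frac{\varepsilon^2}{10^4dR^2}.$$
The set $\Theta$ has polynomial size, and its weights $e^{\theta_g}$ are rationals of polynomial length. For all $a$ and $\theta\in\Theta$, compute an estimate $\tilde Q_a(\theta)$ with relative error $\eta/4$, and estimate each $P_{a,\theta}(\tau)$ with additive error $\eta\delta/12$. These estimates depend on the data only through the margins on $F_1,F_2$. We make them all correct with probability $1-\varepsilon/10$ and assume this event.

Call $\tau$ *visible* in slice $a$ if one of its estimated probabilities is at least $\delta/2$. Its true probability under that tilt is then at least $\delta/3$. This gives an estimate of $Z_a(\tau)$ with relative error $\eta$, which we take as both $Z_a^-(\tau)$ and $Z_a^+(\tau)$. Rejection sampling produces a slice with this profile to total variation accuracy $\eta$.

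For an invisible profile, put $Z_a^-(\tau)=0$ and
$$Z_a^+(\tau)=2\delta\min_{\theta\in\Theta}\tilde Q_a(\theta)e^{-\langle\theta,\tau\rangle},$$
replacing this value by zero if it is below $1/n!$. We have $P_{a,\theta}(\tau)\le\delta$ throughout $\Theta$, and nonzero weights are at least $1/n!$. Hence $Z_a^+(\tau)\ge Z_a(\tau)$. Since $25\delta R<1$, Lemma C.2 also gives
$$Z_a^+(\tau)\le25\delta R\;Q_a(\theta^*)e^{-\langle\theta^*,\tau\rangle}\qquad\text{for every }\theta^*\in\mathbb R^K.\tag{C.3}$$

Let $Z^\pm$ be the sum (C.2) with weights $Z_a^\pm$. Then $Z^+\ge(1-\eta)^dZ\ge Z/2>0$. The algorithm declines if
$$Z^+-Z^->\varepsilon Z^+/4.$$
Otherwise it samples the profiles with weights $Z_a^-$ and then samples the slices.

*Accuracy on every table.* If the algorithm does not decline, the $\rho_b$-probability that some profile is invisible is at most
$$\Big(\frac{1+\eta}{1-\eta}\Big)^d\,\frac{Z^+-Z^-}{Z^-}\le0.35\,\varepsilon.$$
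The estimated weights and the slice samplers add an error of at most $4d\eta$. Including failed estimates, the total error is below $\varepsilon$.

*Declining under the null.* Let $\pi\in\mathcal P_A$. On slice $a$, the terms of $\log\pi$ from facets other than $F_1,F_2$ add up to a function $\theta_a$ of the small variables. Condition on the margins on $F_1,F_2$ and on the estimates. The profiles are then independent with laws $P_{a,\theta_a}$.

The product
$$\omega=\prod_a\frac{e^{\langle\theta_a,\tau_a\rangle}}{Q_a(\theta_a)}$$
depends only on $b'$, so $b'$ has probability $\omega(b')Z(b')$. Declining implies $Z<8(Z^+-Z^-)/\varepsilon$. Its probability is therefore at most
$$\frac8\varepsilon\sum_{b'}\omega(b')\big(Z^+(b')-Z^-(b')\big)=\frac8\varepsilon\Big(\prod_am_a^+-\prod_am_a^-\Big),$$
where
$$m_a^\pm=\sum_\tau\frac{Z_a^\pm(\tau)e^{\langle\theta_a,\tau\rangle}}{Q_a(\theta_a)}.$$
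We have $m_a^-\le1+\eta$, and (C.3) gives $0\le m_a^+-m_a^-\le25\delta R^2$. The two products thus differ by at most $50d\delta R^2=\varepsilon^2/200$. Including failed estimates, the algorithm declines with probability at most $\varepsilon/25+\varepsilon/10$.

**(b)** Call the sampler $J=\lceil8\varepsilon^{-2}\log(20/\varepsilon)\rceil$ times, with accuracy $\varepsilon/(10J)$. Reject if a call declines, or if the fraction of outputs with $X(v)\ge X(u)$ is at most $\alpha+\varepsilon/4$.

Except with probability $\varepsilon/10$, all calls that answer can be coupled to agree with independent draws from $\rho_b$. By Hoeffding's inequality, the fraction computed from these draws is within $\varepsilon/4$ of $p(u)$, except with probability $\varepsilon/10$. So a table with $p(u)\le\alpha$ is rejected with probability at least $1-\varepsilon/5$.

Under the null, some call declines with probability at most $\varepsilon/10$. The level is therefore at most
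$$\mathbb P\big(p(u)\le\alpha+\varepsilon/2\big)+\tfrac3{10}\varepsilon\le\alpha+\varepsilon.\qquad∎$$
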